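\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\title{Accurate Label Advice Can Be Useless for Boolean Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the label advice model, an algorithm receives a prediction for every variable of an optimal assignment, and each prediction is independently correct with probability $\frac{1+\epsilon}{2}$. Attias, Gao and Reyzin \cite{AGR25} asked what such advice can do for $k$-SAT, whether it is provably weaker than seeing a random $\epsilon$ fraction of the assignment (``subset advice''), and what is gained from a few additional queries with fresh noise.

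We prove that $k$-SAT remains NP-hard with label advice for every $k\ge3$ and every
\[
\epsilon<\epsilon_k:=\sqrt{1-1/(k-1)^2}.
\]
Thus $3$-SAT is hard when $93\%$ of the predictions are correct, and $7$-SAT is hard when $99\%$ are. In this range the advice is essentially useless: unless $\NP=\RP$, no polynomial-time algorithm decides satisfiability with probability $\frac12+n^{-c}$, even if it may also read $n^c$ adaptively chosen variables without noise. Here $c>0$ depends only on $k$ and $\epsilon$. The result holds for every memoryless noisy predictor whose Bhattacharyya parameter exceeds $1/(k-1)$. It separates the two advice models, since subset advice gives a constant advantage for every $\epsilon>0$, and arbitrarily small constant error for $\epsilon>\frac{k-2}{k-1}$. Our reduction hides a witness inside a system of parity constraints, and we show that no such system can do so beyond $\epsilon_k$.
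\end{abstract}

\section{Introduction}

The $k$-SAT problem asks whether a conjunction of clauses, each with at most $k$ literals, has a satisfying assignment. It is NP-complete for $k\ge3$, which makes it a natural test for any proposal to go beyond worst-case analysis. One such proposal is that of \emph{learning-augmented algorithms} \cite{LV21,MV22}. The instance is still chosen by an adversary, but the algorithm also gets an imperfect prediction of the solution. For several optimization problems, predictions that are barely better than coin tosses already improve on the best known approximation ratios \cite{CDGLP24,GMM24,BDSW24}.

Attias, Gao and Reyzin \cite{AGR25} brought this framework to the decision problem. They showed that revealing a random subset of the variables speeds up the PPSZ algorithm \cite{PPSZ05}. A learned predictor, however, does not usually know which of its answers are right, and they left the case of noisy predictions open.

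There is reason to expect noisy predictions to be powerful. Suppose that each variable of a $3$-CNF formula is predicted with accuracy $93\%$. Then any given clause is seen without error with probability $0.8$. If the formula is unsatisfiable, the underlying assignment violates some clause, so the violation is most likely in plain view. The difficulty is to tell it from the violations caused by noise. We show that this can be as hard as solving the problem without predictions.

\subsection{Problem Formulation}

Let $\phi$ be a $k$-CNF formula on $n$ variables. Following \cite{AGR25}, the advice refers to a ground truth $x^*\in\{0,1\}^n$, which is an optimal assignment fixed before the advice is drawn. That is, $x^*$ satisfies $\phi$ if possible, and otherwise satisfies as many clauses as possible. Throughout, $k\ge3$ and $\epsilon\in(0,1)$ are constants, and $\epsilon$ is rational.

\begin{definition}[Subset Advice]
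Each value $x_i^*$ is revealed, together with its index, independently with probability $\epsilon$.
\end{definition}

\begin{definition}[Label Advice]
The algorithm receives $\tilde x\in\{0,1\}^n$, obtained by flipping each coordinate of $x^*$ independently with probability $\frac{1-\epsilon}{2}$.
\end{definition}

Our proof also covers predictors that report a confidence level, or whose error rate depends on the true value.

\begin{definition}[Channel Advice]
A channel $W$ is a pair of distributions $W(\cdot\mid0)$, $W(\cdot\mid1)$ on a finite set, with all probabilities positive and rational. With $W$-advice, the algorithm receives independent samples $\sigma_i\sim W(\cdot\mid x_i^*)$ for $i=1,\dots,n$. The \emph{Bhattacharyya parameter} of $W$ is
\[
Z(W)=\sum_\sigma\sqrt{W(\sigma\mid0)\,W(\sigma\mid1)}.
\]
\end{definition}

Label advice is channel advice with $Z=\sqrt{1-\epsilon^2}$. We may also let the algorithm make adaptive \emph{queries}, each of which returns one coordinate of $x^*$ exactly. Such a query can simulate a call to an oracle with non-persistent noise.

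An algorithm \emph{decides $k$-SAT with probability $p(n)$} if it answers correctly with probability at least $p(n)$, for all large $n$, every $\phi$ and every optimal $x^*$. The probability is over the advice and the algorithm's coins. A lower bound in this setting also holds when the advice on unsatisfiable formulas may be arbitrary.

\subsection{Our Contributions}

In Section~\ref{sec:hard} we prove the main result, Theorem~\ref{thm:main}. If $(k-1)Z(W)>1$ and $\NP\ne\RP$, then $W$-advice and $n^c$ queries do not suffice to decide $k$-SAT in polynomial time with probability $\frac12+n^{-c}$. For label advice the condition is $\epsilon<\epsilon_k$, so an error rate of about $1/(4k^2)$ already makes the predictions useless in the worst case.

The main tool is a \emph{selector} (Section~\ref{sec:selector}). This is a system of parity constraints of width $k$ that forces at least one of many designated variables to be true. We show that a noisy copy of a solution does not reveal which one is true (Section~\ref{sec:location}). It can therefore store a color so that clauses can test the color while the advice says almost nothing about it (Section~\ref{sec:color}). A reduction from $3$-coloring can then produce the advice without knowing a coloring (Section~\ref{sec:reduction}).

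In Section~\ref{sec:separation} we deduce that label advice is strictly weaker than subset advice for $k$-SAT, as suggested in \cite{AGR25}. In Section~\ref{sec:limit} we show that $\epsilon_k$ is the exact threshold for selectors built from parity constraints. We do not give an algorithm for general formulas when $\epsilon\ge\epsilon_k$, and that range remains open.

\paragraph{Comparison to prior work}
The lower bound for $3$-SAT in \cite{AGR25} is stated for subset advice, and hence applies to label advice. It holds for an unspecified small $\epsilon$, and it is proved by enumerating the possible advice strings under the Exponential Time Hypothesis (ETH). Subexponential algorithms for $3$-SAT have since been announced (see the accounts in \cite{Agg26,KPSXZ26}), so ETH can no longer support such a bound. Our reduction runs in polynomial time, assumes only $\NP\ne\RP$, and reaches an explicit $\epsilon_k$ that tends to $1$. Ghoshal, Makarychev and Makarychev \cite{GMM24} prove conditional hardness of approximation for MAX-$k$-LIN with advice, again for small $\epsilon$. On the positive side, Belova, Dementiev and Sagunov \cite{BDS26} use noisy predictions to lower the base of exponential running times for subset problems.

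\subsection{Related Work}

\paragraph{Cycle Codes and Tseitin Formulas}
Our selector is a Tseitin formula \cite{Tse68} on a $k$-regular graph of large girth. The error rate $\frac{1-\epsilon_k}{2}$ is known in coding theory. Decreusefond and Z\'emor \cite{DZ97} showed that it bounds the decoding threshold of the cycle code of a $k$-regular graph; see also \cite{TZ97}. We take from them the idea of following paths on which half of the bits are corrupted. Their conclusion is that decoding fails with nonvanishing probability. We need one location to stay hidden with probability $1-1/\mathrm{poly}(n)$, and against adaptive queries. Tseitin formulas on graphs of large girth also underlie the lower bound for PPSZ in \cite{ST20}.

\paragraph{Leakage-Resilient Computation}
Private circuits \cite{ISW03,Ajt11,DDF14,AIS18} protect a computation whose wires leak at random or through noise. They rely on secret sharing, and they offer a route to hardness of the search problem for small constant $\epsilon$. Our construction uses no secret sharing. Its outline resembles the zero-knowledge proof for $3$-coloring \cite{GMW91}, with selectors in place of commitments. The analysis adapts the relational adversary method of Aaronson \cite{Aar06} and the hard-core predicate argument of Goldreich and Levin \cite{GL89}.

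\paragraph{Partial and Approximate Witnesses}
The works \cite{GHLP99,FLN00} construct instances in which a small part of a witness, or a weak approximation of it, suffices to solve the problem. Our instances have the opposite property.

\section{Hardness of the Decision Problem With Label Advice}\label{sec:hard}

We first state the main theorem. Table~\ref{table} compares it with what subset advice achieves.

\begin{theorem}[Hardness of $k$-SAT with channel advice]\label{thm:main}
Let $k\ge3$ and let $W$ be a channel with $(k-1)Z(W)>1$. There is $c>0$ such that, unless $\NP=\RP$, no randomized polynomial-time algorithm decides $k$-SAT with probability $\frac12+n^{-c}$ given $W$-advice and $n^c$ adaptive queries to $x^*$.
\end{theorem}

\begin{corollary}[Hardness of $k$-SAT with label advice]\label{cor:label}
The conclusion of Theorem~\ref{thm:main} holds for label advice whenever $\epsilon<\epsilon_k$. It holds for $R$ independent copies of the label advice whenever $(1-\epsilon^2)^R>(k-1)^{-2}$.
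\end{corollary}

The corollary follows because $R$ copies form a channel with $Z=(1-\epsilon^2)^{R/2}$.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\multicolumn{3}{|c|}{\textsc{Probability of deciding $k$-SAT in polynomial time}}\\
\hline\hline
 & $0<\epsilon\le\frac{k-2}{k-1}$ & $\frac{k-2}{k-1}<\epsilon<\epsilon_k$\\
\hline
Subset advice [Proposition~\ref{prop:subset}] & at least $\frac12+\frac{\epsilon^k}{4}$ & at least $1-\delta$, for any fixed $\delta>0$\\
\hline
Label advice [Corollary~\ref{cor:label}] & below $\frac12+n^{-c}$ & below $\frac12+n^{-c}$\\
\hline
\end{tabular}
\caption{The last row assumes $\NP\neq\RP$. For $k=3,4,5,7$, the accuracy $\frac{1+\epsilon_k}{2}$ is about $93.3\%$, $97.1\%$, $98.4\%$ and $99.3\%$.}
\label{table}
\end{table}

For label advice, both polynomial bounds are best possible up to the exponent. Clearly $n$ queries suffice. Also, $(\tilde x_i-\frac{1-\epsilon}{2})/\epsilon$ is a bounded unbiased estimate of $x_i^*$. A random clause therefore yields a bounded unbiased estimate of the fraction of clauses that $x^*$ violates, and this gives an inverse-polynomial advantage.

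For the rest of the section we fix $k$ and $W$ as in Theorem~\ref{thm:main}, and write $d=k-1$. All constants may depend on $k$ and $W$.

\subsection{The Selector}\label{sec:selector}

The reduction will negate each variable at random. This leads to the following way of viewing a bit $x_i$. Its \emph{observation} is $o_i=(s_i,\sigma_i)$, where $s_i$ is a uniform bit and $\sigma_i\sim W(\cdot\mid x_i\oplus s_i)$. The observation $o$ of a string $x$ consists of independent observations of its bits. Flipping $x_i$ multiplies the likelihood of $o$ by
\[
\rho_i=\frac{W(\sigma_i\mid x_i\oplus s_i\oplus1)}{W(\sigma_i\mid x_i\oplus s_i)}.
\]
The bit $x_i\oplus s_i$ is uniform. Hence, given $x$, the ratios $\rho_i$ are i.i.d., with a law that does not depend on $x$. They lie in $[1/\lambda,\lambda]$ for a constant $\lambda\ge1$.

We need two standard facts, proved in Appendix~\ref{apx:hard}. The first is the only place where we use the hypothesis $dZ(W)>1$.

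\begin{lemma}\label{lem:block}
There is a constant integer $r\ge2$ such that $\mu:=d^r\Pr[\rho_1\cdots\rho_r\ge1]\ge2k\lambda^3$.
\end{lemma}

\begin{lemma}\label{lem:girth}
Given $g\ge3$, one can construct in time $2^{O(g)}$ a connected simple $k$-regular graph of girth greater than $g$.
\end{lemma}

Let $t\ge2$ be an integer parameter and put $\ell=t+rt$. Let $G$ be the graph of Lemma~\ref{lem:girth} for $g=2(\ell+r+2)$, and fix a vertex $v_0$. The distance between two edges is the least distance between an endpoint of one and an endpoint of the other. Greedily choose a maximal set $T$ of edges with pairwise distances at least $r$. Subdivide each $a\in T$ by a new vertex, also denoted $a$ and called a \emph{terminal}. Let $H$ be the resulting graph.

\begin{definition}[Selector]
The selector has a variable $x_e$ for each edge $e$ of $H$ and a variable $z_a$ for each terminal $a$. Its constraints are
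\[
\bigoplus_{e\ni v}x_e=\mathbf 1[v=v_0]\quad(v\in V(G)),
\qquad\qquad
\bigoplus_{e\ni a}x_e=z_a\quad(a\in T).
\]
A terminal $a$ is \emph{active} if $z_a=1$.
\end{definition}

We write $x$ for an assignment to all of these variables, including the $z_a$. There are between $2^t$ and $2^{Bt}$ variables, for a constant $B$, and each constraint involves at most $k$ of them. Adding all the constraints gives $\bigoplus_a z_a=1$, so \emph{every solution has an active terminal}.

Let $X_a$ be the set of solutions in which $a$ is the only active terminal. A path from $v_0$ to $a$ gives one such solution, and all others arise from it by adding an element of the cycle space of $H$. The sets $X_a$ therefore have equal sizes. We can sample uniformly from $X=\bigcup_aX_a$ in time $2^{O(t)}$ by choosing $a$ uniformly and using Gaussian elimination.

\subsection{Hiding the Active Terminal}\label{sec:location}

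The next lemma is the core of the proof. Flipping the variables along a path moves the active terminal elsewhere. We show that many such moves lead to solutions that explain the observation well, and that a few queries cannot exclude them.

\begin{lemma}[The active terminal is hidden]\label{lem:location}
There is a constant $C$ with the following property for all $t\ge2$ and $q\ge0$. Let $x$ be uniform in $X$ and let $o$ be its observation. Any procedure that reads $o$ and adaptively queries $q$ coordinates of $x$ outputs the active terminal with probability at most $C(q+1)2^{-t}$, regardless of its running time.
\end{lemma}

\begin{proof}
Say that a variable is \emph{carried} by the edge of $G$ from which it arises. An edge $b\in T$ carries $z_b$ and the variables of its two halves. Every other edge carries one variable. For each edge of $G$, designate one of the edge variables that it carries as its \emph{main} variable.

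\medskip\noindent\emph{Step 1: moves.}
For each $v\in V(G)$, fix a shortest path in $H$ from $v$ to the set of terminals. Call it the \emph{tail} of $v$, and call its last vertex $b(v)$. By maximality of $T$, the vertex $v$ is within distance $r$ in $G$ of an endpoint of an edge of $T$. So the tail has at most $r+1$ edges. In particular, each terminal equals $b(v)$ for at most $k^{r+2}$ vertices $v$.

For each $a\in T$, fix an endpoint $v_a$ of the edge $a$. The ball of radius $\ell+r+1$ around $v_a$ in $G$ is a tree. Deleting the edge $a$ and everything behind it leaves a complete $d$-ary tree rooted at $v_a$. Call its vertices at depth $t$ \emph{gates}, and those at depth $\ell$ \emph{targets}. The \emph{region} of a gate is the set of variables carried by the tree edges below it. The $d^t$ regions are pairwise disjoint.

For a target $v$, consider the walk in $H$ that goes from $a$ to $v_a$, down the tree to $v$, and along the tail to $b(v)$. Let $u(a,v)$ consist of $z_a$, $z_{b(v)}$, and the variables of the edges that this walk traverses an odd number of times. Let $w$ be the gate above $v$. Since $v$ is $rt\ge r+1$ levels below $w$, the tail uses only edges below $w$. Thus $b(v)\ne a$, and flipping the variables of $u(a,v)$ maps $X_a$ to $X_{b(v)}$.

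The set $u(a,v)$ has two parts. Its \emph{head} is carried by $a$ and by the $t$ edges from $v_a$ to $w$. The rest lies in the region of $w$.

\medskip\noindent\emph{Step 2: many moves are plausible.}
Condition on $x\in X_a$. Split the path from a gate to a target below it into $t$ blocks of $r$ edges of $G$. A block is \emph{good} if the product of $\rho_i$ over its $r$ main variables is at least $1$. A target is \emph{good} if all $t$ of its blocks are good.

Let $Y_w$ be the number of good targets below the gate $w$. This is the size of generation $t$ of a Galton--Watson process whose offspring number has mean $\mu\ge2$ and is at most $d^r$. The offspring variance is at most $d^r\mu$, so
\[
\E Y_w=\mu^t,\qquad
\operatorname{Var}Y_w\le d^r\mu\cdot\frac{\mu^{t-1}(\mu^t-1)}{\mu-1}\le d^r\mu^{2t}.
\]
Call $w$ \emph{rich} if $Y_w\ge\mu^t/2$. By the Paley--Zygmund inequality, each gate is rich with probability at least $p:=1/(4+4d^r)$. These events are independent and there are at least $2^t$ gates. Chebyshev's inequality gives
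\begin{equation}\label{eq:rich}
\Pr\bigl[\text{fewer than }p2^t/2\text{ gates are rich}\bigr]\le\frac4p\,2^{-t}.
\end{equation}

Let $\pi$ be the joint probability mass function of $(x,o)$. For a good target $v$, compare $u(a,v)$ with the set of main variables of the blocks of $v$. The head accounts for at most $2t+2$ differences. Each block contains at most one edge of $T$, so the blocks account for at most $t$. The tail and $z_{b(v)}$ account for at most $r+2$. Each difference changes the product of the ratios by a factor of at most $\lambda$. Since $x$ and $x\oplus u(a,v)$ are equally likely a priori,
\begin{equation}\label{eq:ratio}
\frac{\pi(x\oplus u(a,v),\,o)}{\pi(x,o)}=\prod_{i\in u(a,v)}\rho_i\ \ge\ \lambda^{-(3t+r+4)}.
\end{equation}

\medskip\noindent\emph{Step 3: double counting.}
By averaging, we may assume that the procedure is deterministic. Let it finish by querying $z_b$, where $b$ is its output. Let $Q(x,o)$ be the set of at most $q+1$ variables that it queries. We may assume $q+1<p2^t/2$, since otherwise the bound is trivial for $C\ge2/p$.

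Let $\mathcal E$ be the set of pairs $(x,o)$ for which the procedure is correct and at least $p2^t/2$ gates are rich. For each such pair, with active terminal $a$, choose a rich gate whose region is disjoint from $Q(x,o)$. For every good target $v$ below this gate, form the triple $(x,o,v)$ and map it to $(x',o)$, where $x'=x\oplus u(a,v)$.

We bound the number of triples that map to a given $(x',o)$. The runs on $(x,o)$ and $(x',o)$ coincide until they first query a variable $i\in u(a,v)$. Such a query does occur, because $z_a\in Q(x,o)$. Hence $i$ belongs to both $Q(x,o)$ and $Q(x',o)$. As $Q(x,o)$ avoids the chosen region, $i$ lies in the head of $u(a,v)$. The triple can therefore be recovered from $(x',o)$ by three choices.
\begin{itemize}
\item The variable $i\in Q(x',o)$, in at most $q+1$ ways.
\item The edge $a$, in at most $k^{t+2}$ ways. It has an endpoint within distance $t$ in $G$ of a fixed endpoint of the edge that carries $i$.
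\item The target $v$, in at most $k^{r+2}$ ways, since $b(v)$ is the active terminal of $x'$.
\end{itemize}
These determine $x=x'\oplus u(a,v)$. Now sum $\pi(x',o)$ over all triples. By \eqref{eq:ratio} and the count above,
\[
\pi(\mathcal E)\cdot\frac{\mu^t}{2}\cdot\lambda^{-(3t+r+4)}
\ \le\ \sum_{(x,o,v)}\pi(x',o)\ \le\ (q+1)\,k^{t+r+4}.
\]
Since $\mu\ge2k\lambda^3$, we get $\pi(\mathcal E)\le2(k\lambda)^{r+4}(q+1)2^{-t}$. Adding \eqref{eq:rich} proves the lemma with $C=2(k\lambda)^{r+4}+4/p$.
\end{proof}

\subsection{Hiding a Color}\label{sec:color}

We now give each terminal a public color. The color of the active terminal is the value stored in the selector.

In experiment $\mathcal D_0$, we draw a uniform map $\chi:T\to\{1,2,3\}$, an independent uniform $x\in X$, and an observation $o$ of $x$. For $j\in\{1,2,3\}$, experiment $\mathcal D_j$ is $\mathcal D_0$ conditioned on $\chi(a)=j$, where $a$ is the active terminal of $x$. A \emph{distinguisher} reads $\chi$ and $o$, queries $x$ adaptively, and accepts or rejects. Its running time is unrestricted.

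\begin{lemma}[The color is hidden]\label{lem:color}
Let $t$ be sufficiently large and let $j\in\{1,2,3\}$. For every distinguisher that makes at most $2^{t/4}$ queries, the acceptance probabilities in $\mathcal D_j$ and $\mathcal D_0$ differ by at most $2^{-t/8}$.
\end{lemma}

\begin{proof}
Let $f(\chi,x,o)\in[0,1]$ be the acceptance probability on fixed inputs. For $b\in T$, put
\[
g_b(\chi)=3\cdot\mathbf 1[\chi(b)=j]-1,\qquad
\alpha_b(x,o)=\E_\chi\bigl[f(\chi,x,o)\,g_b(\chi)\bigr].
\]
The density of $\mathcal D_j$ with respect to $\mathcal D_0$ is $1+g_a(\chi)$. So the difference of the acceptance probabilities is $\E\,\alpha_a(x,o)$. We have $|\alpha_b|\le1$. The functions $g_b$ are orthogonal and $\E g_b^2=2$, so Bessel's inequality gives $\sum_b\alpha_b(x,o)^2\le2$ for every $(x,o)$.

Let $\gamma=\frac12\,2^{-t/8}$, and suppose that $|\E\,\alpha_a|>2\gamma$. Then $|\alpha_a|\ge\gamma$ with probability at least $\gamma$. We use this to find $a$.

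Given $o$ and query access to $x$, run the distinguisher $K$ times, each time with a fresh uniform $\chi$ and fresh coins. For every $b$, let $\hat\alpha_b$ be the average over these runs of $g_b(\chi)$ times the indicator of acceptance. Recall that $|T|\le2^{Bt}$. By Hoeffding's inequality and a union bound, some $K=O(t/\gamma^2)$ ensures that, for each fixed $(x,o)$, all the estimates are within $\gamma/4$ of their means with probability at least $\frac12$. Output a uniform element of
\[
L=\{b:|\hat\alpha_b|\ge3\gamma/4\},
\]
or any terminal if $L$ is empty.

When the estimates are accurate, every $b\in L$ has $|\alpha_b|\ge\gamma/2$, so $|L|\le8/\gamma^2$. If also $|\alpha_a|\ge\gamma$, then $a\in L$. We therefore output $a$ with probability at least $\gamma^3/16$, using at most $K2^{t/4}$ queries. Lemma~\ref{lem:location} now gives $\gamma^5=O(t\,2^{-3t/4})$. But $\gamma^5=2^{-5t/8}/32$, which is a contradiction for large $t$.
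\end{proof}

\subsection{The Reduction From $3$-Coloring}\label{sec:reduction}

Call a graph \emph{nearly colorable} if it has a $3$-coloring with at most one monochromatic edge. Algorithm~\ref{alg} uses an algorithm $\mathcal A$ for $k$-SAT with advice to test whether such a graph is $3$-colorable. It gives $\mathcal A$ advice that corresponds to a uniformly random coloring.

\begin{algorithm}[H]
\caption{Testing $3$-colorability with simulated advice}\label{alg}
\textbf{Input:} (i) a graph $\Gamma$ on vertices $1,\dots,m$, (ii) the selector parameter $t$.
\begin{enumerate}
\item For each vertex $i$, take a copy of the selector on its own variables. Independently draw $(\chi^i,x^i,o^i)$ from $\mathcal D_0$, and write $o^i=(s^i,\sigma^i)$. Let $x$, $s$, $\sigma$ be the concatenations over $i$.
\item Form a $k$-CNF formula $\psi$ from the following clauses.
\begin{itemize}
\item For each parity constraint, the at most $2^{k-1}$ clauses that express it.
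\item For each edge $\{i,i'\}$ of $\Gamma$ and all terminals $a,b$ with $\chi^i(a)=\chi^{i'}(b)$, the clause $(\neg z^i_a\lor\neg z^{i'}_b)$.
\end{itemize}
\item Obtain $\phi$ from $\psi$ by negating the variables marked by $s$, so that $\phi(y)=\psi(y\oplus s)$.
\item Run $\mathcal A$ on $\phi$ with advice $\sigma$, and answer its queries according to $x\oplus s$. Return ``colorable'' exactly when $\mathcal A$ returns ``satisfiable''.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=1/(32(B+1))$. Suppose that $\mathcal A$ decides $k$-SAT in polynomial time with probability $\frac12+n^{-c}$, using $W$-advice and $n^c$ queries. We stop $\mathcal A$ if it exceeds its time or query bound, so that these bounds hold on all inputs.

Let $\Gamma$ be nearly colorable, and take $t=\lceil16\log_2m\rceil+t_0$ for a large constant $t_0$. Then Algorithm~\ref{alg} runs in time $\mathrm{poly}(m)$. (Sampling rational probabilities with fair coins causes an exponentially small error, which we ignore.) The formula has $n\le m2^{Bt}\le2^{(B+1)t}$ variables, so $n^c\le2^{t/32}$.

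If $\phi$ is satisfiable, then $\Gamma$ is $3$-colorable. Indeed, in a solution of $\psi$ each selector has an active terminal. Choose one in each selector and give its color to the corresponding vertex. The clauses of width two make this coloring proper.

Fix a coloring $\kappa$ of $\Gamma$ with the fewest monochromatic edges. Consider the \emph{ideal} run of Algorithm~\ref{alg}, in which copy $i$ is drawn from $\mathcal D_{\kappa(i)}$ instead of $\mathcal D_0$. In this run, $x^*=x\oplus s$ violates exactly one clause of $\phi$ for each monochromatic edge of $\kappa$, and no other clause. If $\Gamma$ is $3$-colorable, then $x^*$ satisfies $\phi$. Otherwise $\phi$ is unsatisfiable and $x^*$ violates one clause. In both cases $x^*$ is optimal. Moreover, conditioned on the color maps, $x$ and $s$, the string $\sigma$ is distributed exactly as $W$-advice for $x^*$. The ideal run is therefore correct with probability at least $\frac12+2^{-t/32}$.

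Now pass from the ideal run to the actual one by changing one copy at a time. Two consecutive hybrids define a distinguisher between $\mathcal D_{\kappa(i)}$ and $\mathcal D_0$. It has $\Gamma$ and $\kappa$ built in, generates the other copies itself, and makes at most $n^c\le2^{t/4}$ queries. By Lemma~\ref{lem:color}, the success probability changes by at most $m2^{-t/8}\le2^{-t/16}$ in total. So Algorithm~\ref{alg} is correct with probability at least
\[
\tfrac12+2^{-t/32}-2^{-t/16}\ \ge\ \tfrac12+\frac1{\mathrm{poly}(m)}.
\]
A majority vote over polynomially many independent runs makes the error exponentially small.

Finally, given an arbitrary graph, insert its edges one at a time and test every intermediate graph. Accept if all the tests say ``colorable''. If the graph is $3$-colorable, so is every intermediate graph, and we accept with high probability. If it is not, the first intermediate graph that is not $3$-colorable is nearly colorable, and its test rejects with high probability. Hence $\NP\subseteq\mathrm{BPP}$, which implies $\NP=\RP$.
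\end{proof}

\section{Comparing the Advice Models}\label{sec:compare}

We now compare Theorem~\ref{thm:main} with what can be done from subset advice, and then examine the value $\epsilon_k$.

\subsection{Separating Label Advice From Subset Advice}\label{sec:separation}

Revealed values are certain, so a small contradiction among the remaining clauses proves that $x^*$ is not a solution. The following proposition is a routine variant of the critical clause tree argument of \cite{PPSZ05}, and the value $\frac{k-2}{k-1}$ is the one that appears in \cite{AGR25}. It concerns only the decision problem. The proof is in Appendix~\ref{apx:compare}.

\begin{proposition}[$k$-SAT with subset advice]\label{prop:subset}
For every $\epsilon>0$, subset advice suffices to decide $k$-SAT in polynomial time with probability $\frac12+\frac{\epsilon^k}4$. If $\epsilon>\frac{k-2}{k-1}$, it suffices for probability $1-\delta$, for every fixed $\delta>0$.
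\end{proposition}

Since $\epsilon_k=\frac{\sqrt{k(k-2)}}{k-1}>\frac{k-2}{k-1}$, Corollary~\ref{cor:label} gives a separation for every $k\geq 3$.

\begin{corollary}[Separation of the two models]
Assume $\NP\ne\RP$ and let $\frac{k-2}{k-1}<\epsilon\le\epsilon'<\epsilon_k$. With subset advice of parameter $\epsilon$, $k$-SAT can be decided in polynomial time with probability $0.99$. With label advice of parameter $\epsilon'$, it cannot be decided in polynomial time with probability $0.51$.
\end{corollary}

The amount of information in the advice does not explain this gap. For $3$-SAT, subset advice with $\epsilon=0.51$ is enough, and its capacity is $0.51$ bits per variable. Label advice with accuracy $93\%$ has capacity above $0.63$ bits per variable and is not enough. For large $k$, one can tolerate about a $1/k$ fraction of missing values, but not a $1/k^2$ fraction of wrong ones.

\subsection{The Exact Threshold for Parity Selectors}\label{sec:limit}

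By Lemma~\ref{lem:location}, for $\epsilon<\epsilon_k$ the chance of guessing the active terminal can be made polynomially small. We show that this fails above $\epsilon_k$ for every system of parity constraints of width $k$, whether or not it comes from a graph.

\begin{theorem}[Parity selectors above $\epsilon_k$]\label{thm:limit}
For every $\epsilon>\epsilon_k$ and $\delta>0$ there is a constant $L$ with the following property. Consider any system of parity constraints of width at most $k$, and a set $T$ of its variables such that every solution sets some variable of $T$ to $1$. Let $X$ be the set of solutions that set exactly one variable of $T$ to $1$. There is a map from advice strings to lists of at most $L$ variables such that, for every $x\in X$, the list obtained from label advice for $x$ contains that variable with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
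Let $d=k-1$ and $Z=\sqrt{1-\epsilon^2}$, so that $dZ<1$. A \emph{circuit} is a minimal nonempty set of variables that meets every constraint an even number of times.

At most $d^{j-1}$ circuits of size $j$ contain a given variable. To see this, grow the circuit from that variable. A nonempty proper subset meets some constraint an odd number of times. The first such constraint contains a further variable of the circuit, and there are at most $d$ candidates for it.

Choose $J$ with $\sum_{j>J}d^{j-1}Z^j\le\delta$. Given $\tilde x$, let $x'\in X$ be closest to $\tilde x$ in Hamming distance, and let $b\in T$ be the variable that $x'$ sets to $1$. List $b$ and all variables of the circuits of size at most $J$ through $b$. The length of this list is bounded in terms of $k$ and $J$.

Let $a\in T$ be the variable that $x$ sets to $1$, and suppose $a\ne b$. The set on which $x$ and $x'$ differ is a disjoint union of circuits. Let $u$ be the one that contains $a$. It also contains $b$, since otherwise $x\oplus u$ would be a solution that vanishes on $T$. Hence $x'\oplus u\in X$. By the choice of $x'$, the advice agrees with $x'$, and so is wrong, on at least half of $u$.

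If $a$ is not listed, then $|u|>J$. By the Chernoff bound, the advice is wrong on at least half of a fixed set of size $j$ with probability at most $Z^j$. A union bound over the circuits through $a$ of size greater than $J$ completes the proof.
\end{proof}

\section{Discussion}

We have shown that label advice leaves $k$-SAT NP-hard for all $\epsilon<\epsilon_k$, that $n^c$ further queries do not change this, and that subset advice is strictly more useful. These results address three of the questions raised in \cite{AGR25}.

The main open question is whether $k$-SAT can be decided in polynomial time when $\epsilon>\epsilon_k$. We conjecture that it can, but we do not know such an algorithm for any constant $\epsilon<1$. Theorem~\ref{thm:limit} is only partial evidence. Its proof uses the fact that, for parity constraints, the minimal changes between solutions do not depend on the solution. For general clauses they do, and the union bound breaks down. Our formulas also have many solutions when they are satisfiable, so the case of Unique-$k$-SAT is open. Finally, it would be interesting to determine the best exponent $c$ as a function of $k$ and $\epsilon$.

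\appendix

\section{Omitted Proofs From Section~\ref{sec:hard}}\label{apx:hard}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Chernoff's theorem \cite{Che52} states that, for i.i.d.\ real random variables $\xi_i$ taking finitely many values,
\[
\lim_{r\to\infty}\Pr[\xi_1+\dots+\xi_r\ge0]^{1/r}=\inf_{\theta\ge0}\E\,e^{\theta\xi_1}.
\]
Take $\xi_i=\ln\rho_i$. The function
\[
\E\,\rho_1^\theta=\frac12\sum_{b\in\{0,1\}}\sum_\sigma W(\sigma\mid b)^{1-\theta}\,W(\sigma\mid1-b)^{\theta}
\]
is convex in $\theta$ and invariant under $\theta\mapsto1-\theta$. Its minimum is therefore its value at $\theta=\frac12$, which is $Z(W)$. Since $dZ(W)>1$, the quantity $d^r\Pr[\rho_1\cdots\rho_r\ge1]$ tends to infinity with $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
We use the method of Margulis \cite{Mar82}. For $j=1,\dots,k$, let
\[
M_j=\begin{pmatrix}3j&1-9j^2\\1&-3j\end{pmatrix}.
\]
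Then $M_j^2$ is the identity, and $M_j$ acts on $\mathbb R\cup\{\infty\}$ by $y\mapsto3j+1/(y-3j)$. This map sends the complement of $I_j=[3j-1,3j+1]$ into $I_j$, and the intervals $I_j$ are disjoint. Consider a nonempty product of these matrices in which adjacent factors are distinct. It sends $\infty$ to a finite point, so its lower left entry is nonzero. If it has at most $g$ factors, then its entries have absolute value at most $(12k^2)^g$, because each $M_j$ has absolute row sums at most $12k^2$.

Let $P=(12k^2)^g+1$. No such product of at most $g$ factors is the identity modulo $P$. So the Cayley graph of the group generated by the involutions $M_1,\dots,M_k$ modulo $P$ is simple, connected and $k$-regular, with girth greater than $g$. It has at most $P^4=2^{O(g)}$ vertices and can be built by breadth-first search.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:compare}}\label{apx:compare}

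\begin{proof}[Proof of Proposition~\ref{prop:subset}]
For the first claim, reject if the revealed values falsify a clause, and otherwise accept with probability $1/(2-\epsilon^k)$. If $\phi$ is satisfiable, no clause is falsified. If it is not, a clause violated by $x^*$ is fully revealed with probability at least $\epsilon^k$. In both cases we are correct with probability at least $1/(2-\epsilon^k)\ge\frac12+\frac{\epsilon^k}4$.

For the second claim, let $\beta=(k-1)(1-\epsilon)<1$. Choose integers $M,L\geq 1$ with $(1-\epsilon^k)^M\le\delta$ and $2^{kM}\beta^L\le\delta$, and put $D=2^{kM}k^L$. Substitute the revealed values into $\phi$, and reject exactly when some set of at most $D$ of the resulting clauses is unsatisfiable. This takes polynomial time and never rejects a satisfiable formula.

Suppose that $\phi$ is unsatisfiable. Take a maximal family of variable-disjoint clauses violated by $x^*$. If it has at least $M$ members, then one of them is fully revealed with probability at least $1-\delta$, and we reject. Otherwise the set $U$ of their variables has size at most $kM$ and meets every clause violated by $x^*$.

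We build a forest of depth at most $L$ that does not depend on the advice. Each node is labeled by a set $A$ of variables, and the roots are the subsets of $U$. At a node $A$ of depth less than $L$, choose a clause $C_A$ violated by $x^*\oplus A$. The children of $A$ are the sets $A\cup\{i\}$, where $i$ is a variable of $C_A$ outside $U\cup A$. The clause $C_A$ meets $A$, or else it is violated by $x^*$ and meets $U$. So each node has at most $k-1$ children, and at most $D$ clauses are chosen in total.

Call a node \emph{alive} if no variable of $A\setminus U$ is revealed. The expected number of alive nodes at depth $L$ is at most $2^{kM}\beta^L\le\delta$. It remains to show that we reject when there is no such node.

If we accept, some assignment $y$ agrees with the advice and satisfies all the chosen clauses. Start at the root $A$ for which $x^*\oplus A$ agrees with $y$ on $U$. Suppose we have reached an alive node $A$ of depth less than $L$ such that $x^*\oplus A$ agrees with $y$ on $U\cup A$. Since $y$ satisfies $C_A$, it differs from $x^*$ at a variable $i$ of $C_A$ outside $U\cup A$. This variable is not revealed, so the child $A\cup\{i\}$ is alive and has the same agreement property. Continuing in this way, we reach an alive node at depth $L$.
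\end{proof}

\end{document}
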